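# A Sharp Covariance-Free Power Bound for the $F_{\max}$-Test and Application to Sample Size Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $F_{\max}$-test for functional one-way ANOVA compares the largest pointwise $F$-statistic with a critical value that can be arbitrarily large when the curves are rough. We ask whether it can therefore be less powerful than all of the unadjusted pointwise $F$-tests from which it is built. We prove that asymptotically it cannot. For every covariance function, number of groups and level, its power under local alternatives is at least that of the weakest pointwise test. The bound is attained under perfect correlation, no test has a better worst case, and the Globalized Pointwise F (GPF) test violates it. We also give guarantees in terms of the average signal strength. For two groups, level $0.05$ and power $0.8$, the $F_{\max}$-test under any stationary correlation needs at most $1.52$ times the sample size of one scalar ANOVA with the same mean squared effect size.

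*Keywords:* functional data; Gaussian inequality; least favourable correlation; local power; multiplicity; pointwise $F$-test.

## 1. Introduction

A study comparing groups of curves is usually planned with some knowledge of the pointwise effect sizes and little knowledge of the correlation within a curve. For tests based on a supremum this looks serious, because the correlation determines the multiplicity correction. In this paper we study how much power can be guaranteed without knowing it.

Let $y_{ij}(t)$, $j=1,\dots,n_i$, $i=1,\dots,k$, be independent random functions on $\mathcal T=[a,b]$ with group means $\mu_i(t)$ and common covariance function $\gamma(s,t)$. The null hypothesis is $\mu_1=\dots=\mu_k$. Write $F_n(t)$ for the classical $F$-statistic at $t$, where $n=\sum n_i$. The pointwise $F$-test (Ramsay and Silverman, 2005) treats each $t$ separately. The GPF test of Zhang and Liang (2014) uses $\int_{\mathcal T}F_n(t)\,dt$. Zhang, Cheng, Tseng and Wu (2013) studied
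$$F_{\max}=\sup_{t\in\mathcal T}F_n(t)$$
with a bootstrap critical value. They derived its limits under the null hypothesis and under local alternatives, and showed that its power tends to one as the signal diverges.

Those authors remark that significance at every point does not ensure overall significance. That remark concerns a single data set. We ask the corresponding question about power:

> If the unadjusted level-$\alpha$ pointwise $F$-test has power at least $\beta$ at every point, must the level-$\alpha$ $F_{\max}$-test have power at least $\beta$?

Several earlier results bear on this. Senn and Bretz (2007) observed that, in trials with multiple endpoints, the loss of power of each adjusted test need not be a loss for the family. For a one-sided maximum of Gaussian variables with unit variances, a positive answer follows at once from Gaussian isoperimetry (Borell, 1975), because the signal moves every face of the acceptance region inwards. An $F$-test has no preferred direction. The signal moves some faces inwards and others outwards, and the first-order effects cancel. Here the inequality of Anderson (1955) shows only that the power is at least $\alpha$. The shift inequalities of Kuelbs and Li (1998) and Pinelis (2022) involve the covariance through the Cameron–Martin norm of the signal. The theorem of Latała and Oleszkiewicz (1999), in which strips are extremal, concerns dilations rather than shifts. Later power studies of supremum-type tests, such as Lin, Lopes and Müller (2020) and Bastian (2025), give consistency results or comparisons in particular models. We know of no earlier answer to the question, even for $k=2$.

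We make three contributions. First, we answer the question affirmatively for the limiting power, for all $k$, $\alpha$ and $\gamma$, and we find the cases of equality. Second, we treat signals that vanish on part of $\mathcal T$. We obtain a guarantee in terms of the average noncentrality, and for weak signals on a grid we obtain its sharp constant. Third, we show that the GPF test does not satisfy the bound, and that neither does any test based on $\int F_n^r(t)\,dt$ once the level is small.

The proof has two steps. The first replaces the signal by a Poisson number of extra degrees of freedom, using the expansion in principal minors by which Royen (2014) proved the Gaussian correlation inequality. The second shows that a maximum of chi-square variables detects extra degrees of freedom at least as well as a single one does. It rests on an inequality for random subspaces. The analogue for lines and hyperplanes is due to Ibiapina et al. (2026), and our argument follows the same variational scheme.

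Section 2 contains the main results and Section 3 the result for discretized curves. Section 4 applies them to sample size planning, and Section 5 concludes. The proofs are in the Appendix.

## 2. Main Results

### 2.1. The Asymptotic Power

Put $p=k-1$ and suppose that $n_i/n\to\tau_i\in(0,1)$. Consider the local alternative $\mu_i(t)=\mu_0(t)+n_i^{-1/2}d_i(t)$. Let $\mathbf w(t)\in\mathbb R^p$ have independent centred Gaussian coordinate processes, each with covariance
$$\gamma_w(s,t)=\gamma(s,t)/\sqrt{\gamma(s,s)\gamma(t,t)}.$$
The limits of $F_{\max}$ given by Zhang et al. (2013) under the null and the alternative are
$$R_0=p^{-1}\sup_t|\mathbf w(t)|^2,\qquad R_1=p^{-1}\sup_t|\mathbf w(t)+\boldsymbol\delta(t)|^2 .$$
Here $\boldsymbol\delta(t)\in\mathbb R^p$ is the vector of standardized orthonormal contrasts. Its squared length is the pointwise noncentrality
$$\lambda(t)=|\boldsymbol\delta(t)|^2=\frac{\sum_i d_i^2(t)-\{\sum_i\sqrt{\tau_i}\,d_i(t)\}^2}{\gamma(t,t)}.$$

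**Condition B.** The process $\mathbf w$ has continuous paths, and $\boldsymbol\delta$ is bounded and Borel.

Under Condition B the distribution function of $R_0^{1/2}$ is positive and log-concave on $(0,\infty)$, and $R_0>0$ almost surely. So $R_0$ has no atoms, and for $0<\alpha<1$ there is $C_\alpha$ with $\Pr(R_0>C_\alpha)=\alpha$. We study
$$\Pi(\boldsymbol\delta)=\Pr(R_1>C_\alpha).$$
Suppose that $F_{\max}$ tends to $R_1$ in distribution and that the bootstrap critical value $C^*_\alpha$ tends to $C_\alpha$ in probability, as in Propositions 2.2 and 2.3 of Zhang et al. (2013). Then $\liminf_n\Pr(F_{\max}>C_\alpha^*)\ge\Pi(\boldsymbol\delta)$, so our lower bounds apply to the bootstrap test.

Let $\Psi_m$ and $\psi_m$ be the distribution function and density of $\chi^2_m$, and define $z_\alpha$ by $\Psi_p(z_\alpha)=1-\alpha$. The limiting power of the pointwise test at $t$ is $\pi(\alpha,\lambda(t))$, where
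$$\pi(\alpha,\lambda)=\Pr\{\chi^2_p(\lambda)>z_\alpha\}=1-\sum_{j\ge0}e^{-\lambda/2}\frac{(\lambda/2)^j}{j!}\Psi_{p+2j}(z_\alpha).\tag{1}$$
This function is strictly increasing in both arguments.

### 2.2. Comparison with the Pointwise $F$-Test

We first state an inequality that allows any thresholds.

**Proposition 2.1.** Let $S$ be finite or countable, and let $\mathbf w$ be as above for an arbitrary correlation function $\gamma_w$ on $S$. Let $c:S\to(0,\infty)$ satisfy
$$\Pr\{|\mathbf w(t)|^2>c(t)\text{ for some }t\}=\alpha\in(0,1).$$
If $|\boldsymbol\delta(t)|^2\ge\lambda\ge0$ for all $t$, then
$$\Pr\{|\mathbf w(t)+\boldsymbol\delta(t)|^2>c(t)\text{ for some }t\}\ge\pi(\alpha,\lambda).$$
The inequality is strict if $\lambda>0$ and $|\gamma_w(s,t)|<1$ for some $s,t$.

The correlations may have either sign, and the direction of $\boldsymbol\delta(t)$ may change freely with $t$. Since $c$ is arbitrary, the result also covers weighted and unstudentized maxima. For the $F_{\max}$-test it gives the following answer to our question.

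**Proposition 2.2.** Under Condition B, with $\lambda_*=\inf_t\lambda(t)$,
$$\Pi(\boldsymbol\delta)\ \ge\ \pi(\alpha,\lambda_*)=\inf_{t\in\mathcal T}\pi(\alpha,\lambda(t)).\tag{2}$$
When $\lambda_*>0$, equality holds if and only if $\gamma_w\equiv1$ and $\boldsymbol\delta$ is constant.

No test based on $\mathbf w+\boldsymbol\delta$ has a better guarantee, even if it uses $\gamma_w$. Indeed, for $\gamma_w\equiv1$ and constant $\boldsymbol\delta$ one observes a single $N_p(\boldsymbol\delta,\mathbf I)$ vector. By the Neyman–Pearson lemma, the chi-square test then maximizes the power averaged over the sphere $|\boldsymbol\delta|^2=\lambda$. Thus, for all $\lambda$ simultaneously, the $F_{\max}$-test is maximin over all correlation functions and all signals with $\lambda_*\ge\lambda$.

### 2.3. Signals of Varying Strength

Mean curves may cross or coincide, and then $\lambda_*=0$. To cover this case we use a number $\kappa\in(0,\alpha]$ and a probability measure $\nu$ on $\mathcal T$ such that
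$$\Pr\Big\{\sup_{t\in L}|\mathbf w(t)|^2>pC_\alpha\Big\}\ge\kappa\,\nu(L)\quad\text{for all nonempty Borel }L\subset\mathcal T.\tag{3}$$
For $0<x<\beta<1$, let $\ell(x,\beta)$ solve $\pi(x,\ell)=\beta$. This is the noncentrality that one scalar test of level $x$ needs for power $\beta$. Put
$$\Lambda(\kappa,\beta)=\frac1\kappa\int_0^\kappa\ell(x,\beta)\,dx.$$

**Proposition 2.3.** Assume Condition B. Then (3) holds in each of the following cases:

1. for any $\gamma_w$, with $\kappa=\alpha$ and $\nu$ the law of the smallest maximizer of $|\mathbf w|$ given $R_0>C_\alpha$;
2. if $\mathbf w$ is the restriction of a continuous stationary process of period $b-a$, with $\kappa=\alpha$ and $\nu$ uniform;
3. if $\mathbf w$ is the restriction of a continuous stationary process on $\mathbb R$, with $\kappa=\alpha/2$ and $\nu$ uniform.

Whenever (3) holds and $\nu(L)>0$,
$$\Pi(\boldsymbol\delta)\ge\pi\Big(\kappa\nu(L),\ \inf_{t\in L}\lambda(t)\Big).\tag{4}$$
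Moreover, for every $\beta\in(\alpha,1)$,
$$\int\lambda\,d\nu\ge\Lambda(\kappa,\beta)\quad\Longrightarrow\quad\Pi(\boldsymbol\delta)\ge\beta.\tag{5}$$

By (4), the guarantee depends only on the share of the domain that carries the signal, however rough the noise is. In the stationary cases $\int\lambda\,d\nu=\delta^2/(b-a)$, where $\delta^2=\int_{\mathcal T}\lambda(t)\,dt$ is the information measure used by Zhang et al. (2013). They showed that the power tends to one as $\delta\to\infty$ for fixed $\gamma$. Implication (5) makes this explicit and uniform over all stationary correlations.

### 2.4. Comparison with the GPF Test

For $r\ge1$, consider the test that rejects for large $\int F_n^r(t)\,dt$; the GPF test is the case $r=1$. Its limiting form rejects when $\int|\mathbf w+\boldsymbol\delta|^{2r}dt$ exceeds the upper $\alpha$-quantile of $\int|\mathbf w|^{2r}dt$.

**Proposition 2.4.** If $z_\alpha>p+2(r-1)$, there are $\lambda>0$, $\gamma_w$ and $\boldsymbol\delta$ satisfying Condition B, with $\lambda(t)\equiv\lambda$, for which this test has limiting power less than $\pi(\alpha,\lambda)$.

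For the GPF test the condition reads $z_\alpha>k-1$, which holds at all customary levels. For example, let $k=3$, $\alpha=0.05$ and $\mathbf w(t)\equiv\mathbf Z$. Let $\boldsymbol\delta(t)$ run once at constant speed around the circle of radius $\sqrt2$. The GPF test rejects when $|\mathbf Z|^2+2>z_\alpha$ and has power $0.136$. Every pointwise test has power $0.226$. The $F_{\max}$-test rejects when $(|\mathbf Z|+\sqrt2)^2>z_\alpha$ and has power $0.586$.

## 3. The Discretized $F_{\max}$-Test

Suppose the curves are observed at $t_1,\dots,t_M$. Let $\Pi_M(\boldsymbol\delta)$ be the limiting power of the level-$\alpha$ test based on $\max_lF_n(t_l)$. Proposition 2.1 applies directly. Thus refining the grid cannot push the power below that of the weakest pointwise test, even if the critical value diverges with $M$.

For weak signals, the minimum of the noncentralities can be replaced by an average with no loss in the constant. Write $\pi'_\alpha$ for the derivative of $\pi(\alpha,\lambda)$ at $\lambda=0$.

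**Proposition 3.1.** Suppose $|\gamma_w(t_l,t_j)|<1$ for $l\ne j$. There are weights $\nu_l\ge0$ with sum one, depending only on $k$, $\alpha$ and the correlation matrix, such that for every $\boldsymbol\delta$
$$\liminf_{s\downarrow0}\frac{\Pi_M(\sqrt s\,\boldsymbol\delta)-\alpha}{s}\ \ge\ \pi'_\alpha\sum_{l=1}^M\nu_l\,\lambda(t_l).$$
If the correlation matrix is invariant under a transitive group of permutations, for example if it is circulant, then $\nu_l=1/M$.

The right side is the slope of the power of an unadjusted pointwise test at a point drawn from these weights. Equality holds for $M=1$.

## 4. Sample Size Planning without the Correlation Function

In planning one takes $\lambda(t)=n\,f^2(t)$, where
$$f^2(t)=\sum_i\tau_i\{\mu_i(t)-\bar\mu(t)\}^2/\gamma(t,t),\qquad\bar\mu=\sum_i\tau_i\mu_i .$$
By (2), the scalar formula $n=\ell(\alpha,\beta)/\inf_tf^2(t)$ is asymptotically sufficient with no multiplicity correction.

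Now let $\overline{f^2}$ be the average of $f^2$ over $\mathcal T$. By (5), $n=\Lambda(\alpha/2,\beta)/\overline{f^2}$ suffices under every stationary correlation, and $n=\Lambda(\alpha,\beta)/\overline{f^2}$ suffices in the periodic case. By the argument after Proposition 2.2, no test can give such a guarantee with $n<\ell(\alpha,\beta)/\overline{f^2}$.

These quantities are close. Let $\Phi$ be the standard normal distribution function, $\beta\ge1/2$ and $u=\Phi^{-1}(\beta)$. Projecting onto the signal direction gives
$$\ell(x,\beta)\le(\sqrt{z_x}+u)^2.\tag{6}$$
For $k=2$, integration yields
$$\Lambda(\kappa,\beta)\le1+u^2+\frac{2\Phi'(\zeta)}{\kappa}(\zeta+2u),\qquad\zeta=\Phi^{-1}(1-\kappa/2).\tag{7}$$

**Table 1.** Sufficient inflation of the scalar sample size for $k=2$, computed from (7) and rounded up.

| $\alpha$ | $\beta$ | $\ell(\alpha,\beta)$ | Periodic stationary | Stationary |
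|---|---|---|---|---|
| 0.05 | 0.80 | 7.85 | 1.31 | 1.52 |
| 0.05 | 0.90 | 10.51 | 1.26 | 1.44 |
| 0.01 | 0.80 | 11.68 | 1.21 | 1.34 |
| 0.01 | 0.90 | 14.88 | 1.18 | 1.30 |

For every $k$, both factors tend to one as $\beta\to1$ with $\alpha$ fixed. This follows from (6) and the Neyman–Pearson bound $\sqrt{\ell(\alpha,\beta)}\ge u-\Phi^{-1}(1-\alpha)$. They also tend to one as $\alpha\to0$ with $\beta$ fixed, because $\sqrt{\ell(\alpha,\beta)}\ge\sqrt{z_\alpha}-\sqrt{z_\beta}$ by the triangle inequality and $z_x\sim2\log(1/x)$.

## 5. Concluding Remarks

When groups differ throughout the domain, taking the supremum of the $F$-statistics always repays its larger critical value, and perfect correlation is the worst case. Integrating the $F$-statistics does not give the same protection.

Our results concern limiting power. We make no claim for fixed $n$, where the denominators of $F_n(t)$ are random. We also leave open whether $\Lambda(\alpha,\beta)$ can be replaced by $\ell(\alpha,\beta)$ in the periodic case of (5). Proposition 3.1 establishes this only to first order and on a grid.

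## Appendix: Proofs

### A.1. Three Lemmas

Let $\Gamma$ be an $M\times M$ correlation matrix, possibly singular, and let $\boldsymbol\delta_1,\dots,\boldsymbol\delta_M\in\mathbb R^p$. For $m\ge p$, let $\mathbf w^{(m)}_1,\dots,\mathbf w^{(m)}_M$ be the columns of an $m\times M$ matrix with independent $N_M(0,\Gamma)$ rows. Padding $\boldsymbol\delta_l$ with zeros, put
$$Y^{m,s}=\big(|\mathbf w_l^{(m)}+\sqrt s\,\boldsymbol\delta_l|^2\big)_{l\le M},\qquad G_m(c)=\Pr(Y^{m,0}\le c),\quad c\in(0,\infty)^M.$$
Inequalities between vectors are coordinatewise.

**Lemma A.1.** If $0\le\lambda\le\min_l|\boldsymbol\delta_l|^2$, then
$$\Pr(Y^{p,1}\le c)\le\sum_{j\ge0}e^{-\lambda/2}\frac{(\lambda/2)^j}{j!}G_{p+2j}(c).$$

*Proof.* Let $\Omega=(\boldsymbol\delta_l^T\boldsymbol\delta_j)_{l,j}$. For nonempty $J\subset\{1,\dots,M\}$, use the principal submatrices to define
$$r_J=\det\Gamma_J,\qquad q_J=\frac{d}{d\varepsilon}\det(\Gamma_J+\varepsilon\Omega_J)\Big|_{\varepsilon=0}.$$
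We claim that
$$q_J\ge r_J\max_{l\in J}|\boldsymbol\delta_l|^2.\tag{A.1}$$
If $r_J=0$, this holds because the determinant is nonnegative for $\varepsilon\ge0$. Otherwise $q_J=r_J\operatorname{tr}(\Gamma_J^{-1}\Omega_J)$. Since $\Gamma_{ll}=1$, the Cauchy–Schwarz inequality gives $v^T\Gamma_J^{-1}v\ge v_l^2$ for $v\in\mathbb R^J$ and $l\in J$. Summing over the $p$ coordinates of the signal proves (A.1).

Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_M)\ge0$ and $\theta_J=\prod_{l\in J}\theta_l$. With sums over nonempty $J$, put
$$\Delta=\det(I+\Theta\Gamma)=1+\sum_Jr_J\theta_J,\qquad Q=\sum_Jq_J\theta_J.$$
Differentiating $\log\det\{I+\Theta(\Gamma+\varepsilon\Omega)\}$ shows that $Q/\Delta=\operatorname{tr}\{(I+\Theta\Gamma)^{-1}\Theta\Omega\}$. The standard Laplace transform (Royen, 2016, formula (2.1)) therefore reads
$$\mathrm E\exp(-\theta^TY^{m,s}/2)=\Delta^{-m/2}\exp\{-sQ/(2\Delta)\}.\tag{A.2}$$

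For $0\le s\le1$, let $K_s$ be an independent Poisson variable with mean $(1-s)\lambda/2$. Put $Y_s=Y^{p+2K_s,s}$ and $Y_s^+=Y^{p+2+2K_s,s}$. Their transforms are $\mathcal L_s$ and $\mathcal L_s/\Delta$, where
$$\mathcal L_s=\Delta^{-p/2}\exp\Big\{-\frac{sQ+(1-s)\lambda(\Delta-1)}{2\Delta}\Big\}.$$
Hence
$$\partial_s\mathcal L_s=-\frac12\sum_J(q_J-\lambda r_J)\,\theta_J\,\frac{\mathcal L_s}{\Delta}.$$
Write $D_J=\prod_{l\in J}(-2\,\partial/\partial y_l)$. Integrating in $s$ gives
$$\mathrm E\varphi(Y_0)-\mathrm E\varphi(Y_s)=\frac12\sum_J(q_J-\lambda r_J)\int_0^s\mathrm E\,D_J\varphi(Y_v^+)\,dv\tag{A.3}$$
for $\varphi(y)=\exp(-\theta^Ty/2)$. By linearity, (A.3) holds for $\varphi(y)=\prod_lg_l(e^{-y_l/2})$ with polynomials $g_l$. By approximation it holds for all $g_l\in C^1[0,1]$.

If the $g_l$ are nonnegative and nondecreasing, then $D_J\varphi\ge0$. So (A.1) gives $\mathrm E\varphi(Y_1)\le\mathrm E\varphi(Y_0)$. Letting such functions $\varphi$ decrease to the indicator of $\{y\le c\}$ proves the lemma. $\square$

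The next lemma is a geometric tool. Let $\mathrm{Gr}_m$ be the set of $m$-dimensional subspaces of $\mathbb R^N$, with invariant probability measure $\sigma_m$, and let $P_V$ be the orthogonal projector onto $V$. For a unit vector $e$, the variable $|P_Ve|^2$ has the $\mathrm{Beta}(m/2,(N-m)/2)$ law under $\sigma_m$. Denote its distribution function and density by $B_m$ and $b_m$.

Put $q=m+2$. Call Borel sets $A\subset\mathrm{Gr}_q$ and $E\subset\mathrm{Gr}_m$ an *admissible pair* if
$$\Pr(V\in A,\ W\notin E)=0,$$
where $V$ is uniform in $\mathrm{Gr}_q$ and $W$ is a uniform $m$-dimensional subspace of $V$.

**Lemma A.2.** If $m\ge1$, $N\ge m+5$ and $(A,E)$ is admissible, then
$$B_q^{-1}(\sigma_q(A))\le B_m^{-1}(\sigma_m(E)).$$

Steps 1–3 below parallel the argument of Ibiapina et al. (2026), whose compactness step goes back to DeCorte and Pikhurko (2016). In Step 4 we use the strong maximum principle where they use a Taylor expansion.

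*Proof.* Denote the two sides by $x$ and $y$, and suppose that $x>y$ for some admissible pair.

*Step 1: some admissible pair maximizes $x-y$.* Define $\mathcal S:L^2(\sigma_m)\to L^2(\sigma_q)$ by $\mathcal Sf(V)=\mathrm E\{f(W)\mid V\}$. We first show that $\mathcal S$ is compact.

The operator $\mathcal S^*\mathcal S$ is the transition operator of the chain that passes from $W$ to a uniform $V\supset W$ and then to a uniform $W'\subset V$. Fix $W_0\subset V_0$. Started at $OW_0$, with $O\in SO(N)$, the chain is after $m$ steps at $Oh_1h_1'\cdots h_mh_m'W_0$. Here the $h_i$ and $h_i'$ are independent and Haar distributed on $SO(W_0)\times SO(W_0^\perp)$ and $SO(V_0)\times SO(V_0^\perp)$, respectively.

The map $(h_1,\dots,h_m')\mapsto h_1\cdots h_m'W_0$ is real analytic on a connected manifold. It is onto, since one step can exchange any one basis vector. By Sard's theorem it is a submersion somewhere, and by analyticity it is one almost everywhere. So its image law has a density $\rho\in L^1(\sigma_m)$, and
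$$(\mathcal S^*\mathcal S)^mf(OW_0)=\int f(OW)\rho(W)\,d\sigma_m(W).$$
As an operator into $L^2(SO(N))$, the right side has norm at most $\|\rho\|_1$, and it is Hilbert–Schmidt when $\rho$ is bounded. Truncating $\rho$ shows that $(\mathcal S^*\mathcal S)^m$ is compact. By self-adjointness so is $\mathcal S^*\mathcal S$, and hence so is $\mathcal S$.

Now take a maximizing sequence $(A_i,E_i)$. Along a subsequence, $1_{A_i}$ and $1-1_{E_i}$ converge weakly to functions $f_1,f_2$ with values in $[0,1]$. Compactness gives $\langle f_1,\mathcal Sf_2\rangle=0$. Thus $A=\{f_1>0\}$ and $E=\{f_2=0\}$ form an admissible pair. Since $\sigma_q(A)\ge\int f_1$ and $\sigma_m(E)\le1-\int f_2$, it is a maximizer. Admissibility forces $y=1$ if $x=1$, and $x=0$ if $y=0$. Therefore $0<y<x<1$.

*Step 2: linear deformations.* Let $g$ range over the connected group $GL^+(N)$ of matrices with positive determinant. Each $g$ acts as a diffeomorphism on the manifold of pairs $W\subset V$, so $(gA,gE)$ is admissible. Let $x(g),y(g)\in(0,1)$ be its two parameters. Then $\phi(g)=x(g)-y(g)$ has a global maximum at the identity.

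By the matrix angular Gaussian density (Chikuse, 1990),
$$\sigma_m(gE)=\int_E(\det g)^m\det(X^Tg^TgX)^{-N/2}\,d\sigma_m(W),$$
where the columns of $X$ are an orthonormal basis of $W$. The same formula holds in dimension $q$, so $x$ and $y$ are smooth. For $g=e^{\varepsilon H/2}$ with $H$ symmetric, and $P=P_W$, the logarithm of the integrand is
$$-\frac{N\varepsilon}2\operatorname{tr}\Big\{\Big(P-\frac mNI\Big)H\Big\}-\frac{N\varepsilon^2}4\{\operatorname{tr}(PH^2)-\operatorname{tr}(PHPH)\}+O(\varepsilon^3).$$

Fix an orthonormal basis $e_1,\dots,e_N$. For a unit vector $e$, put $H_j=ee_j^T+e_je^T$ and $s=e^TPe$. Then
$$\sum_j\Big[\operatorname{tr}\Big\{\Big(P-\frac mNI\Big)H_j\Big\}\Big]^2=4\Big(s-\frac{2ms}N+\frac{m^2}{N^2}\Big),$$
$$\sum_j\operatorname{tr}(PH_j^2)=(N+2)s+m,\qquad\sum_j\operatorname{tr}(PH_jPH_j)=2(m+1)s.$$
So the second derivatives of the integrand at $\varepsilon=0$, summed over $j$, equal
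$$\frac N2(N-2m)\Big(s-\frac mN\Big).$$

For any matrix $H$, write $\partial_Hf(g)=\frac d{d\varepsilon}f(e^{\varepsilon H/2}g)\big|_{\varepsilon=0}$, and put $L_e=\sum_j\partial_{H_j}^2$. Define the symmetric traceless matrix
$$\Sigma_E(g)=\frac1{b_m(y(g))}\int_{gE}\Big(P_W-\frac mNI\Big)d\sigma_m(W).$$
Apply the preceding computation to $gE$ and differentiate $B_m(y(g))=\sigma_m(gE)$. For symmetric $H$ this gives
$$\partial_Hy=-\frac N2\operatorname{tr}(\Sigma_EH),\qquad L_ey=\frac N2(N-2m)\,e^T\Sigma_Ee-N^2\frac{b_m'(y)}{b_m(y)}|\Sigma_Ee|^2.\tag{A.4}$$
The same definition and formulas apply with $(x,q,A)$ in place of $(y,m,E)$.

*Step 3: $\Sigma_A=\Sigma_E=0$ at every global maximum of $\phi$.* At such a point $x>y$, and the first-order condition gives $\Sigma_A=\Sigma_E$. If this traceless matrix is nonzero, it has a unit eigenvector $e$ with eigenvalue $-\eta<0$. By (A.4),
$$L_e\phi=2N\eta-N^2\eta^2\Big\{\frac{b_q'(x)}{b_q(x)}-\frac{b_m'(y)}{b_m(y)}\Big\}.$$
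Since $q\ge3$ and $N-q\ge3$, the function $b_q'/b_q$ is strictly decreasing. Also $b_q(y)/b_m(y)$ is proportional to $y/(1-y)$. Hence the term in braces is strictly less than $1/\{y(1-y)\}$.

Among sets of measure $B_m(y)$, the integral of $m/N-|P_We|^2$ is largest on $\{|P_We|^2\le y\}$. Thus
$$\eta\,b_m(y)\le\int_0^y\Big(\frac mN-s\Big)b_m(s)\,ds=\frac2N\,y(1-y)\,b_m(y).$$
The two bounds give $L_e\phi>0$, which is impossible at a maximum.

*Step 4: $\phi$ is constant.* Work in a small neighbourhood of a global maximum, and let $\|\cdot\|$ be the operator norm. The first formula in (A.4) gives $\Sigma_A-\Sigma_E=O(|\nabla\phi|)$. The second then gives, uniformly in $e$,
$$L_e\phi=-2N\,e^T\Sigma_Ee+O(\|\Sigma_E\|^2+|\nabla\phi|).\tag{A.5}$$
Let $e(g)$ be a unit eigenvector for the least eigenvalue of $\Sigma_E(g)$. As the trace is zero, this eigenvalue is at most $-\|\Sigma_E\|/N$. Consider
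$$\mathcal D=\sum_iL_{e_i}+L_{e(g)}+\sum_{i<j}\partial^2_{e_ie_j^T-e_je_i^T},$$
where $e(g)$ is held fixed in the differentiation.

The last sum annihilates $\phi$, by rotation invariance. In the first sum the leading terms of (A.5) cancel. Hence, for some constant $C$,
$$\mathcal D\phi\ge2\|\Sigma_E\|-C\|\Sigma_E\|^2-C|\nabla\phi|.$$
By Step 3 and continuity, $\mathcal D\phi+C|\nabla\phi|\ge0$ on a smaller neighbourhood.

The vector fields in the first and last sums span the tangent space. So in local coordinates $\mathcal D$ is uniformly elliptic with bounded coefficients, and $C|\nabla\phi|$ can be written as a first-order term with bounded coefficients. Hopf's strong maximum principle states that a $C^2$ subsolution of such an operator on a domain is constant if it attains an interior maximum. It requires no continuity of the coefficients (Gilbarg and Trudinger, 1983, Theorem 3.5). The set of global maxima is therefore open. It is also closed, so it is all of $GL^+(N)$.

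*Step 5: a contradiction.* By Steps 3 and 4, $\Sigma_E\equiv0$. By (A.4) and rotation invariance, $\sigma_m(gE)=\sigma_m(E)\in(0,1)$ for all $g$.

Choose a Lebesgue density point $W_0$ of $E$. Almost every subspace is the graph of a linear map $Z:W_0\to W_0^\perp$, and in this chart $\sigma_m$ has an integrable density $\rho_0$. Let $g_v$ be the identity on $W_0$ and multiplication by $v>0$ on $W_0^\perp$. Then
$$\sigma_m(g_vE)=\int1_E(Z/v)\rho_0(Z)\,dZ\to1\qquad(v\to\infty),$$
a contradiction. $\square$

**Lemma A.3.** If $z>0$ and $G_p(c)\le\Psi_p(z)$, then $G_{p+2j}(c)\le\Psi_{p+2j}(z)$ for all $j\ge0$.

*Proof.* It suffices to pass from $m$ to $m+2$. Write $\Gamma_{lj}=a_l^Ta_j$ with $a_l\in\mathbb R^M\subset\mathbb R^N$, and put
$$A_m=\{V\in\mathrm{Gr}_m:\ N|P_Va_l|^2\le c_l\text{ for all }l\}.$$
Passing to a subspace shortens projections, so $(A_{m+2},A_m)$ is admissible.

Represent a uniform $V$ as the column space of an $N\times m$ standard Gaussian matrix $X$. As $N\to\infty$, almost surely,
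$$N|P_Va_l|^2=a_l^TX(X^TX/N)^{-1}X^Ta_l\to|X^Ta_l|^2.$$
The limit vector is distributed as $Y^{m,0}$ and has continuous marginals. Hence $\sigma_m(A_m)\to G_m(c)$. Likewise $B_m(z'/N)\to\Psi_m(z')$ for each $z'>0$.

Suppose $G_m(c)\le\Psi_m(z)$ and take $z'>z$. For large $N$ we have $\sigma_m(A_m)\le B_m(z'/N)$. Lemma A.2 then gives $\sigma_{m+2}(A_{m+2})\le B_{m+2}(z'/N)$. Let $N\to\infty$ and then $z'\downarrow z$. $\square$

### A.2. Proof of Proposition 2.1

Define $G_m(c)$ for the index set $S$ as in Section A.1, and exhaust $S$ by increasing finite sets. Their null rejection probabilities increase to $\alpha$, so the matching chi-square quantiles decrease to $z_\alpha$. Lemma A.3 gives, in the limit,
$$G_{p+2j}(c)\le\Psi_{p+2j}(z_\alpha),\qquad j\ge0.\tag{A.6}$$
Lemma A.1 extends to $S$ by dominated convergence. Combining it with (A.6) and (1) proves the inequality.

Suppose $|\gamma_w(s,t)|=\rho<1$. In dimension $m$, the sum of the two chi-square variables at $s$ and $t$ is distributed as $(1+\rho)U_1+(1-\rho)U_2$, with $U_1,U_2$ independent $\chi^2_m$. Hence $G_m(c)\le\Psi_m(K)^2$, where $K=\{c(s)+c(t)\}/(1-\rho)$. The elementary bounds
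$$e^{-x/2}\frac{(x/2)^{m/2}}{\Gamma(m/2+1)}\le\Psi_m(x)\le\frac{(x/2)^{m/2}}{\Gamma(m/2+1)},$$
in which $\Gamma(\cdot)$ is the gamma function, show that $\Psi_m(K)^2/\Psi_m(z_\alpha)\to0$. So (A.6) is strict for large $j$. When $\lambda>0$ all the Poisson weights are positive, and strictness follows. $\square$

### A.3. Proof of Proposition 2.2

Choose a countable $S\subset\mathcal T$ such that $\{(t,\boldsymbol\delta(t)):t\in S\}$ is dense in the graph of $\boldsymbol\delta$. By continuity of $\mathbf w$, restricting to $S$ changes neither $R_0$ nor $R_1$. Proposition 2.1 with $c\equiv pC_\alpha$ gives (2).

If $\lambda_*>0$ and equality holds, then $|\gamma_w|=1$ on $S\times S$. By continuity and connectedness, $\gamma_w\equiv1$. In that case $\mathbf w\equiv\mathbf Z$ and $pC_\alpha=z_\alpha$. The test accepts when $\mathbf Z$ lies in every ball of radius $\sqrt{z_\alpha}$ centred at a point $-\boldsymbol\delta(t)$. Each ball has probability at most $1-\pi(\alpha,\lambda_*)$, and the intersection of two distinct balls has strictly smaller probability than either. So equality holds exactly when $\boldsymbol\delta$ is constant. $\square$

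### A.4. Proof of Proposition 2.3

Let $\alpha_L$ be the left side of (3), let $\hat t$ be the smallest maximizer of $|\mathbf w|$ on $\mathcal T$, and let $|L|$ denote Lebesgue measure. In case 1,
$$\alpha_L\ge\Pr(R_0>C_\alpha,\ \hat t\in L)=\alpha\nu(L).$$
In cases 2 and 3, shift $L$ by an independent variable $U$. Stationarity gives
$$\alpha_L\ge\Pr(R_0>C_\alpha,\ \hat t\in L+U).$$
In case 2, take $U$ uniform over a period and add modulo the period; the right side is $\alpha|L|/(b-a)$. In case 3, take $U$ uniform on $[-(b-a),b-a]$; the right side is $\alpha|L|/\{2(b-a)\}$. This proves (3).

Apply Proposition 2.1 to $L$, reduced to a countable set as in Section A.3. This gives $\Pi(\boldsymbol\delta)\ge\pi(\alpha_L,\inf_L\lambda)$, and (4) follows.

For (5), suppose that $\Pi(\boldsymbol\delta)<\beta$. By (4),
$$\nu\{t:\lambda(t)\ge\ell(\kappa s,\beta)\}<s\qquad\text{for all }s\in(0,1].$$
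The function $s\mapsto\ell(\kappa s,\beta)$ is continuous, strictly decreasing and unbounded near zero. It is integrable by (6) and monotonicity in $\beta$. Let $U'$ be uniform on $(0,1)$. Then
$$\nu(\lambda\ge x)\le\Pr\{\ell(\kappa U',\beta)\ge x\}\qquad\text{for all }x>0,$$
with strict inequality for $x\ge\ell(\kappa,\beta)$. Integrating over $x$ gives $\int\lambda\,d\nu<\Lambda(\kappa,\beta)$. $\square$

### A.5. Proof of Proposition 2.4

Take $\mathbf w\equiv\mathbf Z$ and $\boldsymbol\delta=\eta\,\mathbf u$ with $\eta=\sqrt\lambda$. Here $\mathbf u$ is a Borel map carrying the uniform law on $\mathcal T$ to the uniform law on the unit sphere of $\mathbb R^p$. The test rejects when $h(|\mathbf Z|,\eta)>z_\alpha^r$, where
$$h(x,\eta)=\frac1{b-a}\int_{\mathcal T}\{x^2+2x\eta u_1(t)+\eta^2\}^r\,dt.$$
This function is even and convex in $x$, hence nondecreasing for $x\ge0$. Near $(\sqrt{z_\alpha},0)$ it is smooth and even in $\eta$, with
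$$h(x,\eta)=x^{2r}+rx^{2r-2}\{1+2(r-1)/p\}\eta^2+O(\eta^4).$$
By the implicit function theorem, for small $\lambda$ the rejection region is
$$|\mathbf Z|^2>z_\alpha-\{1+2(r-1)/p\}\lambda+o(\lambda).$$
The power is therefore $\alpha+\psi_p(z_\alpha)\{p+2(r-1)\}\lambda/p+o(\lambda)$. On the other hand, (1) gives
$$\pi'_\alpha=\tfrac12\{\Psi_p(z_\alpha)-\Psi_{p+2}(z_\alpha)\}=\psi_p(z_\alpha)\,z_\alpha/p.\tag{A.7}$$
Comparing the two slopes proves the claim. $\square$

### A.6. Proof of Proposition 3.1

Use the notation of Section A.1 with $\Gamma=(\gamma_w(t_l,t_j))$, $\boldsymbol\delta_l=\boldsymbol\delta(t_l)$ and $c=(C,\dots,C)$, where $G_p(c)=1-\alpha$. Let $\varphi_\varepsilon(y)=\prod_l\chi_\varepsilon(y_l)$, where $\chi_\varepsilon$ is smooth and nonincreasing, equals one on $[0,C]$, and vanishes beyond $C+\varepsilon$.

Fix $J$ with $r_J>0$. We claim that, as $\varepsilon\downarrow0$,
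$$\mathrm E\,D_J\varphi_\varepsilon(Y^{p+2,v})\to h_J(v)$$
boundedly for $v\in[0,1]$, with $h_J$ continuous.

Put $X_l=\mathbf w^{(p+2)}_l+\sqrt v\,\boldsymbol\delta_l$. For $j\in J$ write $X_j=\sqrt{y_j}\,\omega_j$ with $|\omega_j|=1$. The density $\rho_v(y,\omega)$ of these polar coordinates is jointly continuous in $(v,y,\omega)$ for $y>0$. For $l\notin J$, Gaussian regression gives
$$X_l=\sum_{j\in J}a_{lj}\sqrt{y_j}\,\omega_j+\sqrt v\,\mathbf b_l+\xi_l,$$
with constants $a_{lj}$ and $\mathbf b_l$, and with centred Gaussian residuals $(\xi_l)$ independent of $(X_j)_{j\in J}$.

No two points are perfectly correlated. So either $\xi_l$ is nondegenerate or at least two of the $a_{lj}$ are nonzero. If $\xi_l=0$, then $|X_l|^2$ is therefore a nonconstant analytic function of $\omega$ on a connected product of spheres. In both cases, for each $v$ and at $y_j\equiv C$, we have $|X_l|^2\ne C$ for almost all $(\omega,\xi)$. Since $-\chi_\varepsilon'$ is a probability density on $[C,C+\varepsilon]$, dominated convergence proves the claim, with
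$$h_J(v)=2^{|J|}\int\rho_v(C,\dots,C,\omega)\,\Pr\nolimits_\xi\big(|X_l|^2\le C\text{ for all }l\notin J\big)\,d\omega.$$

Put $m_J=r_Jh_J(0)$ if $r_J>0$, and $m_J=0$ otherwise. These numbers do not depend on $\boldsymbol\delta$. Apply (A.3) to $\varphi_\varepsilon$ with $\lambda=0$, and bound $q_J$ from below by (A.1). Letting $\varepsilon\downarrow0$ and then $s\downarrow0$ gives
$$\liminf_{s\downarrow0}\frac{\Pi_M(\sqrt s\,\boldsymbol\delta)-\alpha}s\ge\frac12\sum_J\frac{m_J}{|J|}\sum_{l\in J}\lambda(t_l).\tag{A.8}$$

Next, $\Delta^{-p/2}-\Delta^{-p/2-1}=\sum_Jr_J\theta_J\Delta^{-p/2-1}$. The argument that led from (A.2) to (A.3) turns this into
$$\mathrm E\varphi_\varepsilon(Y^{p,0})-\mathrm E\varphi_\varepsilon(Y^{p+2,0})=\sum_Jr_J\,\mathrm E\,D_J\varphi_\varepsilon(Y^{p+2,0}).$$
Letting $\varepsilon\downarrow0$ and using Lemma A.3 and (A.7), we get
$$\sum_Jm_J=G_p(c)-G_{p+2}(c)\ge\Psi_p(z_\alpha)-\Psi_{p+2}(z_\alpha)=2\pi'_\alpha>0.$$
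The proposition now follows from (A.8) with
$$\nu_l=\sum_{J\ni l}\frac{m_J}{|J|}\Big/\sum_Jm_J.$$
A permutation that preserves $\Gamma$ preserves these weights, so they are equal in the transitive case. $\square$
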